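\documentclass[envcountsame,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ck}{\mathsf{C}}
\newcommand{\ek}{\mathsf{E}}
\newcommand{\any}{\circledast}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\LPC}{\mathsf{LP}_h^{\mathsf{C}}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\pr}{\vdash_{\CS}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\ccl}{\mathsf{ccl}}
\newcommand{\conj}{{\textstyle\bigwedge}}

\title{Completeness for Explicit Common Knowledge\\ by Truth Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The justification logic~$\LPC$ of Bucheli, Kuznets, and Studer has evidence terms for the individual, mutual, and common knowledge of $h \geq 1$ agents.
We give a short proof of their theorem that, for every constant specification, this logic is sound and complete with respect to its Kripke-style models and also with respect to its singleton models.
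The countermodel for an unprovable formula is obtained from one row of a finite truth table, without maximal consistent sets, compactness, or a canonical model.
The finite model property follows, with an evidence function generated by subformulae of the refuted formula.
We also shorten the proof of their conservativity theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \emph{justification logic}, a claim of knowledge comes with a reason: the formula~$[t]A$ says that the term~$t$ is evidence for~$A$.
The prototype is Artemov's \emph{Logic of Proofs}~$\LP$~\cite{Art01}.
Mkrtychev~\cite{Mkr97} gave it a one-world semantics, and Fitting~\cite{Fit05} gave it a possible-world semantics, which Artemov~\cite{Art06} extended to settings with several agents.

\emph{Common knowledge} in the traditional sense~\cite{FHMV95} was given evidence terms by Bucheli, Kuznets, and Studer~\cite{BKS10}; see also~\cite{BKS11,Buc12}.
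Their main theorem states that the resulting logic~$\LPC$, with an arbitrary constant specification, is sound and complete for \emph{AF-models}, which are Kripke models equipped with an evidence function, and for \emph{M-models}, which are AF-models with one world.

The completeness proof in~\cite{BKS10} starts from the set of all maximal consistent sets.
It defines accessibility relations on this set and verifies the frame and closure conditions, one of them by induction along paths.
It then proves a truth lemma with a case for each kind of knowledge.
Finally, a second induction on formulae shows that the model can be restricted to one world.

The shortest route we know from the literature on other justification logics is Mkrtychev's, which Artemov streamlined by means of \emph{basic models}~\cite{Art12,Art17}.
It treats formulae~$[t]A$ as propositional atoms and reads a model off a Boolean valuation that satisfies all axioms.
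This method can be adapted to~$\LPC$, and it disposes of the canonical relations and of the second induction.
It still needs a valuation that satisfies infinitely many constraints at once.
That valuation comes from Lindenbaum's lemma or, equivalently, from the completeness of propositional logic for infinite sets of hypotheses~\cite[Theorem~1]{Art17}.

In this paper, we remove that step as well.
The closure conditions on evidence at a world are Horn conditions, so they hold for the consequences of \emph{any} formula; maximality is irrelevant to them.
Classical behavior of the connectives, on the other hand, is needed only for the subformulae of the formula~$A$ to be refuted, and a row of a truth table provides it.
To make the two fit together, it suffices that the row satisfy a single theorem~$\Theta$: the conjunction of the finitely many provable Horn implications between subformulae of~$A$.
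The whole completeness proof then consists of an inspection of the axioms and one induction with one nontrivial case.
Both of these are also needed on the shorter of the earlier routes, and no lemma takes the place of Lindenbaum's.

Several ingredients are borrowed.
The treatment of~$[t]A$ as an atom and the passage to a singleton model follow~\cite{Mkr97,Art17}.
Closure conditions were used as inference rules by Krupski~\cite{Kru06} and Kuznets~\cite{Kuz08}.
Generating evidence from finitely many formulae goes back to~\cite{Art01,Mkr97}.
Finitary models are obtained by filtrations and submodels in~\cite{BKS13}, which also treats common knowledge, and their size is bounded for single-agent logics in~\cite{Stu15}.
Describing a row or a state by a finite conjunction is familiar from Kalm\'ar~\cite{Kal35} and from Kozen and Parikh~\cite{KP81}.
None of the results of these works is assumed below.

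Section~\ref{sec:syntax} recalls the logic, and Sect.~\ref{sec:basic} contains the one syntactic lemma that we need.
In Sect.~\ref{sec:main}, we prove soundness, completeness for both classes of models, and the finite model property.
In Sect.~\ref{sec:cons}, which the main theorem does not depend on, we give a brief proof of the conservativity theorem of~\cite{BKS10}.

\section{Syntax}
\label{sec:syntax}

The language and the deductive system are those of~\cite{BKS10}.
Fix $h \geq 1$.
Each term has exactly one of the \emph{sorts} $1, \dots, h, \ek, \ck$.
We let $i$ range over $\{1,\dots,h\}$, $*$~over $\{1,\dots,h,\ck\}$, and $\any$~over all sorts.
\emph{Terms} are generated from countably many constants and variables of each sort by the operations
\begin{gather*}
  {\cdot},{+} \colon (*,*) \to *, \qquad
  {!} \colon i \to i, \qquad
  \langle \cdot,\dots,\cdot \rangle \colon (1,\dots,h) \to \ek, \\
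  \pi_i \colon \ek \to i, \qquad
  \ccl_1, \ccl_2 \colon \ck \to \ek, \qquad
  \ind \colon (\ck,\ek) \to \ck.
\end{gather*}
\emph{Formulae} are generated from countably many propositional variables by $\neg$, $\wedge$, $\vee$, $\to$, and the formation of $[t]_\any B$ from a formula~$B$ and a term~$t$ of sort~$\any$.
We call $[t]_\any B$ an \emph{assertion} of sort~$\any$ with \emph{body}~$B$.
The finite set $\Sub(A)$ consists of all subformulae of~$A$, including $A$~itself and those inside bodies.
For a finite set~$S$ of formulae, $\conj S$~is its conjunction in a fixed order; the empty conjunction is a fixed tautology.

A \emph{Boolean valuation} assigns arbitrary truth values to propositional variables and assertions and evaluates the connectives by their truth tables.
A \emph{tautology} is a formula that has value~$1$ under every Boolean valuation.

\medskip\noindent
\textbf{Axioms of~$\LPC$:}
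\begin{enumerate}
\item all tautologies
\item $[t]_i B \to B$ \hfill (reflexivity)
\item $[t]_*(D \to B) \to ([s]_* D \to [t \cdot s]_* B)$ \hfill (application)
\item $[t]_* B \to [t+s]_* B$, \quad $[s]_* B \to [t+s]_* B$ \hfill (sum)
\item $[t]_i B \to [!t]_i [t]_i B$ \hfill (inspection)
\item $[t_1]_1 B \wedge \dots \wedge [t_h]_h B \to [\langle t_1,\dots,t_h\rangle]_\ek B$ \hfill (tupling)
\item $[t]_\ek B \to [\pi_i t]_i B$ \hfill (projection)
\item $[t]_\ck B \to [\ccl_1(t)]_\ek B$, \quad $[t]_\ck B \to [\ccl_2(t)]_\ek [t]_\ck B$ \hfill (co-closure)
\item $B \wedge [t]_\ck (B \to [s]_\ek B) \to [\ind(t,s)]_\ck B$ \hfill (induction)
\end{enumerate}
We call axioms 3--9 \emph{operational}.
Each of them states that certain \emph{hypotheses} (two for application and induction, $h$~for tupling, one otherwise) imply an assertion, its \emph{conclusion}.

A \emph{constant specification}~$\CS$ is a set of assertions $[c]_\any B$ in which $c$~is a constant and $B$~is an axiom.
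We write $\pr A$ if $A$ can be derived by modus ponens from the axioms and the members of~$\CS$.
From now on, $\CS$~is fixed and entirely arbitrary.

\section{Basic Properties}
\label{sec:basic}

Figure~\ref{fig:rules} lists the \emph{evidence rules}.
They are the closure conditions that~\cite{BKS10} imposes on evidence at a single world, written as rules on assertions.
Apart from the first, each leads from the hypotheses of an operational axiom to its conclusion, except that the induction rule has the premise $[s]_\ek B$ in place of~$B$.
A set of assertions is \emph{closed} if it contains the conclusion of every rule whose premises it contains.

\begin{figure}[ht]
\[
\begin{array}{r@{\;\Longrightarrow\;}l@{\quad}r}
  & [c]_\any B, \text{ if } [c]_\any B \in \CS & \text{(constants)} \\{}
  [t]_*(D \to B),\ [s]_* D & [t \cdot s]_* B & \text{(application)} \\{}
  [t]_* B & [t+s]_* B & \text{(sum)} \\{}
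  [s]_* B & [t+s]_* B & \text{(sum)} \\{}
  [t]_i B & [!t]_i [t]_i B & \text{(inspection)} \\{}
  [t_1]_1 B,\ \dots,\ [t_h]_h B & [\langle t_1,\dots,t_h\rangle]_\ek B & \text{(tupling)} \\{}
  [t]_\ek B & [\pi_i t]_i B & \text{(projection)} \\{}
  [t]_\ck B & [\ccl_1(t)]_\ek B & \text{(co-closure)} \\{}
  [t]_\ck B & [\ccl_2(t)]_\ek [t]_\ck B & \text{(co-closure)} \\{}
  [s]_\ek B,\ [t]_\ck (B \to [s]_\ek B) & [\ind(t,s)]_\ck B & \text{(induction)}
\end{array}
\]
\caption{Evidence rules}
\label{fig:rules}
\end{figure}

The following facts are also used in~\cite{BKS10}.

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item[\textup{(a)}] $\pr [t]_\any B \to B$ for every assertion $[t]_\any B$.
\item[\textup{(b)}] For every formula~$F$, the set of assertions~$X$ with $\pr F \to X$ is closed.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For sort~$i$, this is an axiom.
Projection reduces sort~$\ek$ to sort~$1$, and the first co-closure axiom reduces sort~$\ck$ to sort~$\ek$.

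(b) By propositional reasoning, it is enough that the premises of each rule provably imply its conclusion.
Members of~$\CS$ are provable.
For every other rule, use the axiom of the same name; in the case of induction, first obtain~$B$ from $[s]_\ek B$ by~(a).
\qed
\end{proof}

\section{Soundness and Completeness}
\label{sec:main}

The next two definitions are those of~\cite{BKS10}, with one change of notation: we write $[t]_\any B \in \Ev(w)$ for their $B \in \Ev_\any(w,t)$.

\begin{definition}
An \emph{AF-model meeting~$\CS$} is a structure $\M = (W,R,\Ev,\nu)$ consisting of a nonempty set~$W$, reflexive and transitive relations $R_1,\dots,R_h$ on~$W$, a closed set of assertions $\Ev(w)$ for each $w \in W$, and a set $\nu(P) \subseteq W$ for each propositional variable~$P$.
We put $R_\ek := R_1 \cup \dots \cup R_h$, let $R_\ck$ be the transitive closure of~$R_\ek$, and require \emph{monotonicity}:
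\[
  \text{if } [t]_* B \in \Ev(w) \text{ and } w R_* u, \text{ then } [t]_* B \in \Ev(u).
\]
If $W$ has one element, $\M$ is called an \emph{M-model}.
\end{definition}

\begin{definition}
The relation $\M,w \Vdash A$ respects the truth tables of the connectives.
Moreover, $\M,w \Vdash P$ if and only if $w \in \nu(P)$, and
\[
  \M,w \Vdash [t]_\any B \iff [t]_\any B \in \Ev(w) \text{ and } \M,u \Vdash B \text{ whenever } w R_\any u.
\]
We write $\M \Vdash A$ if $A$ holds at every world of~$\M$.
\end{definition}

\begin{lemma}[Soundness]
\label{lem:sound}
If\/ $\pr A$, then $\M \Vdash A$ for every AF-model~$\M$ meeting~$\CS$.
\end{lemma}

\begin{proof}
Tautologies hold everywhere.
Since each $R_\any$ is reflexive, so does every formula $[t]_\any B \to B$.

Suppose that the hypotheses of an operational axiom hold at~$w$, and let $[r]_\any F$ be its conclusion.
The premises of the corresponding rule hold at~$w$: for induction, $[s]_\ek B$ follows from $B$ and $B \to [s]_\ek B$.
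Hence they belong to the closed set~$\Ev(w)$, and so does $[r]_\any F$.
It remains to show that $F$ holds at~$u$ whenever $w R_\any u$.
\begin{description}
\item[(application, sum, inspection, co-closure)]
  The hypotheses have a sort~$*$ with $R_\any \subseteq R_*$, so their bodies hold at~$u$.
  The hypotheses themselves hold at~$u$ by monotonicity and the transitivity of~$R_*$.
  Now $F$ is one of these formulae or follows from two of them by modus ponens.
\item[(tupling, projection)]
  Every hypothesis has body~$F$, and the claim follows from $R_\ek = R_1 \cup \dots \cup R_h$.
\item[(induction)]
  Take an $R_\ek$-path from $w$ to~$u$.
  All its worlds are $R_\ck$-accessible from~$w$, so they satisfy $F \to [s]_\ek F$.
  Thus $F$, which holds at~$w$, passes from each world of the path to the next.
\end{description}
So all axioms hold everywhere.
A member of~$\CS$ belongs to every $\Ev(w)$ and has an axiom as its body, so it too holds everywhere.
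Finally, modus ponens preserves truth.
\qed
\end{proof}

For the converse, we want to turn a row of a truth table into a model.
It is not enough for the row to satisfy the axioms that are Boolean combinations of subformulae of~$A$.
For example, the theorem $[x]_1 P \to [(x+y)+z]_1 P$ is false in such a row, because $[x+y]_1 P$ is not one of its subformulae.
We therefore let the row satisfy derived implications as well.

\begin{theorem}[Completeness]
\label{thm:main}
For every constant specification~$\CS$ and every formula~$A$, the following are equivalent:
\begin{enumerate}
\item $\pr A$;
\item $\M \Vdash A$ for every AF-model~$\M$ meeting~$\CS$;
\item $\M \Vdash A$ for every M-model~$\M$ meeting~$\CS$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sound}, 1~implies~2, and 2~trivially implies~3.
Assume that $\nvdash_\CS A$.
We construct an M-model in which $A$ fails.

Let $\Theta$ be the conjunction of all provable formulae of the form
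\[
  \conj T \to B \qquad\text{with } T \subseteq \Sub(A) \text{ and } B \in \Sub(A).
\]
There are finitely many of them, and $\pr \Theta$.
Hence $\Theta \to A$ is not a tautology.
Take a Boolean valuation~$v$ with $v(\Theta) = 1$ and $v(A) = 0$, and put $S := \{ B \in \Sub(A) : v(B) = 1 \}$.
Then
\begin{equation}
\label{eq:key}
  v(B) = 1 \iff {}\pr \conj S \to B \qquad\text{for all } B \in \Sub(A).
\end{equation}
Indeed, if $v(B) = 1$, then $B$ is a conjunct of $\conj S$.
Conversely, if $\conj S \to B$ is provable, then it is a conjunct of~$\Theta$, so $v$~satisfies both this implication and its antecedent.

Let $\M$ have a single world~$w$, with $R_i := \{(w,w)\}$.
Let the propositional variables true at~$w$ be those in~$S$, and put
\[
  \Ev(w) := \{ X : X \text{ is an assertion and } \pr \conj S \to X \}.
\]
This set is closed by Lemma~\ref{lem:basic}(b), and monotonicity is trivial.
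Thus $\M$ is an M-model meeting~$\CS$.

We show by induction on $B \in \Sub(A)$ that $\M \Vdash B$ if and only if $v(B) = 1$.
For propositional variables this holds by definition, and both sides evaluate the connectives by the same truth tables.
For $B = [t]_\any D$, the induction hypothesis and~\eqref{eq:key} show that $\M \Vdash D$ is equivalent to $\pr \conj S \to D$.
Therefore,
\begin{align*}
  \M \Vdash [t]_\any D
  &\iff {}\pr \conj S \to [t]_\any D \ \text{ and } \pr \conj S \to D \\
  &\iff {}\pr \conj S \to [t]_\any D && \text{by Lemma~\ref{lem:basic}(a)} \\
  &\iff v([t]_\any D) = 1 && \text{by~\eqref{eq:key}.}
\end{align*}
Since $v(A) = 0$, we conclude that $\M \nVdash A$.
\qed
\end{proof}

The theorem contains the finite model property as stated in~\cite{BKS10}.
Its proof also bounds the evidence that a countermodel needs.
For a set~$S$ of formulae, let $\M_S$ be the M-model whose true propositional variables are those in~$S$ and whose evidence set is the least closed set containing the assertions in~$S$.

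\begin{corollary}[Finite model property]
If\/ $\nvdash_\CS A$, then $A$ fails in the one-world model~$\M_S$ for some $S \subseteq \Sub(A)$.
\end{corollary}

\begin{proof}
Take $S$ and~$\M$ from the preceding proof.
By~\eqref{eq:key}, $\Ev(w) \cap \Sub(A)$ is the set of assertions in~$S$.
The evidence set of~$\M_S$ contains these assertions and is included in~$\Ev(w)$, so it has the same intersection with $\Sub(A)$.
In an M-model, this intersection and the true propositional variables determine the truth value of~$A$.
\qed
\end{proof}

\begin{remark}
Like the completeness theorems of~\cite{BKS10}, Theorem~\ref{thm:main} concerns single formulae.
The canonical model also yields completeness for infinite sets of hypotheses.
That statement implies propositional compactness and is not claimed here.
Note also that our proof uses only the existence of~$\Theta$ and does not require provability to be decidable.
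\end{remark}

\section{Conservativity}
\label{sec:cons}

Treating the operational axioms together also shortens the remaining theorem of~\cite{BKS10}.
We keep the translation used there, which adapts one of Fitting~\cite{Fit08}, and only merge the cases.

Call a term \emph{individual} if none of its subterms, itself included, has sort $\ek$ or~$\ck$.
The logic~$\LP_h$, introduced for two agents by Yavorskaya~\cite{Yav08}, has only individual terms, axioms 1--5, and modus ponens.
The translation~$\times$ fixes propositional variables, commutes with the connectives, and sends $[t]_\any B$ to $[t]_\any B^\times$ if $t$~is individual and to~$B^\times$ otherwise.
Let $\LP_h(\CS^\times)$ be $\LP_h$ with the additional axioms $[c]_i B^\times$ for $[c]_i B \in \CS$.
As noted in~\cite{BKS10}, these need not form a constant specification for~$\LP_h$.

\begin{theorem}
If $A$ is a formula of\/~$\LP_h$ and $\pr A$, then $\LP_h(\CS^\times) \vdash A$.
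\end{theorem}

\begin{proof}
Since $A^\times = A$ and $\times$ preserves modus ponens, it suffices to derive the translations of the axioms and of the members of~$\CS$.
Tautologies translate to tautologies.
For every assertion~$X$ with body~$B$, the formula
\begin{equation}
\label{eq:refl}
  X^\times \to B^\times
\end{equation}
is a tautology or a reflexivity axiom of~$\LP_h$.
In particular, this settles reflexivity.

Consider an operational axiom with conclusion $[r]_\any F$.
If $r$ is individual, the axiom is application, sum, or inspection, and it translates to an axiom of the same kind.
Otherwise, its conclusion translates to~$F^\times$.
In every operational axiom, $F$~is a hypothesis, is the body of a hypothesis, or follows from two such bodies by modus ponens.
By~\eqref{eq:refl}, the translated hypotheses thus imply~$F^\times$.

Finally, a member of~$\CS$ translates either to an additional axiom or to~$B^\times$ for an axiom~$B$, which has just been derived.
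\qed
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have proved that $\LPC$ is sound and complete for AF-models and for M-models, with no restriction on the constant specification.
Paths and monotonicity require an argument only in the soundness proof.
Completeness rests on the fact that a formula true in all M-models follows tautologically from the provable Horn implications between its subformulae.

Besides tautologies and modus ponens, the construction of the countermodel uses the deductive system only through Lemma~\ref{lem:basic}.
It therefore applies unchanged when further operations on evidence are added, provided that assertions still provably imply their bodies and that the new closure conditions are finitary rules on assertions whose premises provably imply their conclusions.
It does not cover closure conditions with negative premises, such as the one for negative introspection, and it does not address the realization problem posed in~\cite{BKS10}.

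\end{document}
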